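# A Short Proof of the Moment Formulas and the Limit Law for Judgment Post-stratification Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dastbaravarde, Arghami and Sarmad found the mean, the variance and the limiting distribution of symmetrically weighted estimators of the expectation of $g(X)$ under Judgment Post-stratification (JPS). This paper obtains all of these results, under the same hypotheses, by expanding one square. Once it is known which observations share a rank, every such estimator is a linear statistic with constant coefficients. Its mean squared distance from the population mean gives the variance formula. The same computation, with an i.i.d. average subtracted, gives consistency and asymptotic normality. No multivariate or random-index limit theorem is needed. For the standard JPS estimator, the argument also allows the ranking class size to grow with the sample size.

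**Keywords:** judgment post-stratification, random partition, exact variance, asymptotic normality, ranking class size.

# 1 Introduction

Judgment Post-stratification (JPS) is due to MacEachern et al. (2004). Each of $n$ independently sampled units is measured, and is also ranked by judgment against $H-1$ further units that are left unmeasured. The ranks divide the sample into $H$ post-strata. In the Ranked Set Sampling (RSS) of McIntyre (1952), the stratum sizes are chosen beforehand. In JPS they are random and may be zero, so estimators combine the post-stratum means with random weights.

Frey and Feeman (2012) showed that symmetric weights give unbiased estimators of the mean, and computed the variance conditionally on the ordered post-stratum sizes. Dastbaravarde et al. (2016), cited below as DAS, treated an arbitrary function $g$. Their Theorem 1 gives the unconditional mean and variance, through the conditional moments of the post-stratum means and the covariances of the weights. Their Theorem 2 gives consistency by a strong law in each post-stratum, and normality by an $H$-dimensional central limit theorem.

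Later treatments also pass through the joint limit of the strata. Dümbgen and Zamanzade (2020) used one empirical process for each stratum. Azizi Kouhanestani et al. (2024) followed the variance computation of DAS for estimators of a distribution function, and then proved joint normality of the stratum estimators. Shin (2026) derived a limit theorem for more general stratified means by comparing samples of random and of fixed size.

In this paper, both theorems of DAS are read off from a single identity, Lemma 1. Its ingredients have known sources. The idea of forgetting the rank labels is that of Frey and Feeman, and the case $t=0$ of the lemma is in substance their conditional variance formula (see Remark 4 of DAS). Proving normality by a mean square comparison with an independent sum is the method of Hájek (1968), and linearizing a post-stratified mean by its residuals is standard in survey sampling (Särndal et al., 1992). The contribution here is to condition on the partition of the individual observations, so that the variance and the linearization error become the same short calculation.

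Section 2 contains the complete proof. Sections 3 and 4 give by-products on efficiency, on particular weights and on growing $H$. Section 5 concludes.

# 2 Estimation of the mean of $g(X)$ from JPS data

Let $(X_i,R_i)$, $i=1,\dots,n$, be i.i.d. pairs with $R_i$ uniform on $\{1,\dots,H\}$, where $H\ge2$, and put $\mathbf R=(R_1,\dots,R_n)$. Nothing is assumed about the accuracy of the ranking. Let $N_r$ count the observations of rank $r$. Put $J_r=1/N_r$ if $N_r>0$, and $J_r=0$ otherwise.

Throughout, $g(X_1)$ has mean $\mu_g$ and finite variance. Its mean and variance given $R_1=r$ are $\mu_g[r]$ and $\sigma_g^2[r]$. The class $\mathcal C_{\mu_g}$ consists of the estimators

$$T=\sum_{r=1}^H C_r\,J_r\sum_{i:\,R_i=r}g(X_i)$$

whose real weights $C_r$ have the following properties.

1. They add up to 1.
2. An empty post-stratum has weight 0.
3. They are functions of $(N_1,\dots,N_H)$.
4. They are symmetric: permuting $N_1,\dots,N_H$ permutes $C_1,\dots,C_H$ in the same way.

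For each $n$ the weights take finitely many values, so all expectations below exist.

Give observation $i$ the coefficient $w_i=C_{R_i}/N_{R_i}$. By condition 2, the coefficients in post-stratum $r$ add up to $C_r$, even when it is empty. Thus

$$T=\sum_i w_i\,g(X_i),\qquad \sum_i w_i=1,\qquad \sum_i w_i^2=\sum_r J_rC_r^2. \tag{1}$$

Finally, write $g(X_i)-\mu_g=d_i+e_i$, where

$$d_i=\mu_g[R_i]-\mu_g,\qquad e_i=g(X_i)-\mu_g[R_i],$$

and let $\bar e=\frac1n\sum_i e_i$. Both $d_i$ and $e_i$ have mean zero. Their variances are, respectively,

$$\sigma_B^2=\frac1H\sum_r(\mu_g[r]-\mu_g)^2,\qquad \sigma_W^2=\frac1H\sum_r\sigma_g^2[r].$$

### 2.1 Exact and asymptotic properties

Let $\Pi$ be the partition of $\{1,\dots,n\}$ in which $i$ and $j$ share a block when $R_i=R_j$. The blocks are unlabelled: $\Pi$ does not record which rank a block has.

**Lemma 1.** *For every $T\in\mathcal C_{\mu_g}$ we have $E(T\mid\Pi)=\mu_g$ and, for every real $t$,*

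$$E\big[(T-\mu_g-t\bar e)^2\mid\Pi\big]=\sigma_W^2\sum_i\Big(w_i-\frac tn\Big)^2+\frac{H\sigma_B^2}{H-1}\sum_r\Big(C_r-\frac1H\Big)^2. \tag{2}$$

***Proof:*** By (1),

$$T-\mu_g-t\bar e=\sum_i\Big(w_i-\frac tn\Big)e_i+\sum_i w_id_i. \tag{3}$$

Two rank vectors with the same partition differ by a permutation of the labels $1,\dots,H$. So, by conditions 3 and 4, the $w_i$ are constants given $\Pi$.

All rank vectors are equally likely. Hence, given $\Pi$, the blocks draw their ranks from $\{1,\dots,H\}$ at random without replacement. The numbers $m_r=\mu_g[r]-\mu_g$ add up to zero, so $\sum_{r\ne s}m_rm_s=-\sum_r m_r^2=-H\sigma_B^2$. Therefore

$$E(d_i\mid\Pi)=0,\qquad E(d_id_j\mid\Pi)=\begin{cases}\sigma_B^2 & R_i=R_j,\\ -\sigma_B^2/(H-1) & R_i\ne R_j.\end{cases}$$

Given $\mathbf R$, the $d_i$ are constants and the $e_i$ are independent, with mean zero and variances $\sigma_g^2[R_i]$. As each $R_i$ is uniform given $\Pi$, it follows that

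$$E(e_i\mid\Pi)=E(d_ie_j\mid\Pi)=0,\qquad E(e_ie_j\mid\Pi)=\sigma_W^2\,I_{\{i=j\}}.$$

So (3) has conditional mean zero, and its conditional mean square is

$$\sigma_W^2\sum_i\Big(w_i-\frac tn\Big)^2+\sigma_B^2\Big(S-\frac{1-S}{H-1}\Big),\qquad\text{where } S=\sum_{i,j:\,R_i=R_j}w_iw_j=\sum_rC_r^2.$$

Here we used $\sum_{i,j}w_iw_j=1$. The coefficient of $\sigma_B^2$ equals $\frac H{H-1}(S-\frac1H)$, and $S-\frac1H=\sum_r(C_r-\frac1H)^2$. □

The choice $t=0$ gives the finite-sample theorem.

***Theorem 1*** (DAS, Theorem 1). *Let $g(X_1)$ have finite variance and let $T\in\mathcal C_{\mu_g}$. Then*

*(i)* $E(T)=\mu_g$;

*(ii)* $\displaystyle V(T)=E(J_1C_1^2)\sum_{r=1}^H\sigma_g^2[r]+\frac H{H-1}V(C_1)\sum_{r=1}^H(\mu_g[r]-\mu_g)^2.$

***Proof:*** Part (i) is immediate from Lemma 1. By symmetry, the pairs $(N_r,C_r)$ have a common distribution, so condition 1 gives $E(C_r)=1/H$. Taking expectations in (2) with $t=0$, and using (1), we get

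$$V(T)=H\sigma_W^2\,E(J_1C_1^2)+\frac H{H-1}\,H\sigma_B^2\,V(C_1),$$

which is (ii). □

The choice $t=1$ gives the limit theorem.

***Theorem 2*** (DAS, Theorem 2). *In the setting of Theorem 1, fix $H$ and suppose that, as $n\to\infty$,*

$$\sqrt n\Big(C_r-\frac1H\Big)\xrightarrow{P}0\quad\text{for every } r. \tag{4}$$

*Then*

*(i)* $T\xrightarrow{P}\mu_g$;

*(ii)* $\displaystyle \sqrt n\,(T-\mu_g)\xrightarrow{d}N\Big(0,\ \frac1H\sum_{r=1}^H\sigma_g^2[r]\Big).$

***Proof:*** Let $Z_n=\sqrt n\,(T-\mu_g-\bar e)$ and $Q_n=E(Z_n^2\mid\Pi)$. By (1), and (2) with $t=1$,

$$Q_n=\sigma_W^2\Big(\sum_r nJ_rC_r^2-1\Big)+\frac{H\sigma_B^2}{H-1}\sum_r n\Big(C_r-\frac1H\Big)^2.$$

The weak law of large numbers gives $nJ_r\xrightarrow{P}H$, so (4) yields $Q_n\xrightarrow{P}0$. By the conditional Chebyshev inequality and bounded convergence,

$$P(|Z_n|>\varepsilon)\le E\min(1,\,Q_n/\varepsilon^2)\longrightarrow0\quad\text{for every }\varepsilon>0.$$

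Thus $\sqrt n\,(T-\mu_g)=\sqrt n\,\bar e+o_P(1)$. The $e_i$ are i.i.d. real variables with mean zero and variance $\sigma_W^2$, so the classical central limit theorem gives (ii), the limit being a point mass if $\sigma_W=0$. Part (i) follows from (ii). □

**Remark 1.** This completes the proof of both theorems. As in DAS, the weights may be negative or unbounded in $n$, and (4) is required only in probability.

# 3 Comparisons

### 3.1 General weights

Subtracting the case $t=1$ of (2) from the case $t=0$, and taking expectations, gives the following.

**Corollary 1.** *For every $T\in\mathcal C_{\mu_g}$,*

$$V(T)=\frac{\sigma_W^2}{n}+E\big[(T-\mu_g-\bar e)^2\big].$$

When $H$ divides $n$, the balanced RSS estimator averages $n/H$ independent observations of each rank, so its variance is $\sigma_W^2/n$. The excess variance of JPS over balanced RSS is therefore exactly the mean squared error of the linearization used for Theorem 2.

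### 3.2 Two special weights

The standard JPS estimator weights the nonempty post-strata equally. The estimator of Frey and Feeman takes $C_r=a_r/\sum_s a_s$, where $a_r=N_r/(HN_r+2)$.

**Corollary 2.** *For fixed $H$, both estimators satisfy (4). They have the limit law of Theorem 2 and differ by $o_P(n^{-1/2})$.*

***Proof:*** The standard weights all equal $1/H$ unless a post-stratum is empty, which has probability at most $H(1-1/H)^n\to0$. For the other weights,

$$Ha_r=1-\frac{2}{HN_r+2}=1+O_P(1/n),$$

so $C_r=1/H+O_P(1/n)$. By the proof of Theorem 2, each estimator equals $\mu_g+\bar e+o_P(n^{-1/2})$. □

# 4 Growing ranking class sizes

Identity (2) is exact, so it remains usable when $H$ varies with $n$. Keep the notation $Z_n$ and $Q_n$ from the proof of Theorem 2.

**Corollary 3.** *Let $T$ be the standard JPS estimator, and suppose $n\ge H$ and $\sigma_W>0$. For every $\varepsilon>0$,*

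$$P(|Z_n|>\varepsilon\sigma_W)\le He^{-n/H}+\frac{4H}{n\varepsilon^2}.$$

***Proof:*** Put $m=n/H$. The event $F$ that no post-stratum is empty is determined by $\Pi$, and $P(F^c)\le He^{-m}$. On $F$ every $C_r$ equals $1/H$, so (2) gives

$$\frac{Q_n}{\sigma_W^2}=\frac1n\sum_r\frac{(N_r-m)^2}{N_r}\le\frac2n\sum_r\frac{(N_r-m)^2}{N_r+1}.$$

Since $N_r$ is binomial with mean $m$,

$$E\frac1{N_r+1}=\int_0^1\Big(1-\frac1H+\frac xH\Big)^n dx\le\frac1m.$$

Writing $N_r-m=(N_r+1)-(m+1)$, we obtain

$$E\frac{(N_r-m)^2}{N_r+1}=(m+1)^2E\frac1{N_r+1}-(m+1)\le\frac{m+1}m\le2.$$

Hence $E(Q_nI_F)\le4H\sigma_W^2/n$. The conditional Chebyshev inequality on $F$ finishes the proof. □

**Remark 2.** Let $H\ge 2$ and the law of $(X_1,R_1)$ depend on $n$, with $\sigma_W>0$ and $He^{-n/H}\to0$. Then $H/n\to0$, so $Z_n/\sigma_W\xrightarrow{P}0$. Suppose also that $u=e_1/\sigma_W$ satisfies $E(u^2I_{\{|u|>\varepsilon\sqrt n\}})\to0$ for every $\varepsilon>0$. Lindeberg's theorem applied to $\bar e$ then shows that the standard estimator satisfies $\sqrt n\,(T-\mu_g)/\sigma_W\xrightarrow{d}N(0,1)$.

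# 5 Conclusion

Conditioning on which observations share a rank turns every symmetrically weighted JPS estimator into a linear statistic with fixed coefficients. One mean square identity then gives the exact variance at $t=0$ and the normal limit at $t=1$. The proof computes no moments of post-stratum means and no covariances between weights, and it never studies the joint limit of the post-strata. The same identity measures the loss against balanced RSS and covers growing ranking class sizes for the standard estimator.
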